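# A Sharp Transition in Sparse Quenched Networks of Perfect Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic non-leaky integrate-and-fire neurons on a fixed sparse random graph, in the limit where the network size tends to infinity before time does. Every neuron has $K\ge2$ inputs, with weights $w_1,\dots,w_K$ whose sum is less than one. Pulses are either instantaneous and inhibitory, or smooth, delayed and of either sign. Initial voltages are independent, with a law from a class that contains the steady state of the annealed inhibitory network. For every finite $K$ we prove a sharp transition at $\sum_jw_j^2=1$. Below it, the variance of the spike count is bounded for all time. Above it, the Fano factor is unbounded and almost surely no neuron has a finite firing rate. A purely inhibitory network above the transition never reaches a steady state: each neuron keeps firing, but repeatedly falls silent for a time proportional to the age of the network.

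## I. INTRODUCTION

Theories of randomly connected spiking neurons usually treat the input to a neuron as Poisson noise [1]. This is appropriate for *annealed* coupling, where the targets of each spike are drawn afresh. Krapivsky and Redner [2] solved such a model, in which a spike lowers $K$ voltages by $\Delta$. They found a steady state with firing rate $(1+K\Delta)^{-1}$ at every coupling strength. Their simulations suggested that *quenched* coupling, where the wiring is fixed, gives the same statistics for large $K$.

Later work points to a transition that occurs only with quenched coupling. Ostojic [3] reported two kinds of asynchronous activity in leaky networks, an interpretation disputed in [4]. Ullner, Politi and Torcini [5] found numerically that quenched and annealed networks separate rather abruptly as the coupling grows.

The closest work is that of Wieland, Bernardi, Schwalger and Lindner [6]. From simulations and a self-consistency argument, they predicted that in a network of *perfect* (non-leaky) neurons the long-time Fano factor jumps from zero to infinity at a critical coupling. Rigorous work on perfect inhibitory neurons has mainly concerned the stability of finite systems and lattices [7]. We know of no earlier proof of either side of this transition.

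Here we prove the transition at finite $K$, without a Gaussian approximation and without assuming that a stationary state exists. We also show that more is lost at strong coupling than a finite Fano factor: firing rates cease to exist. The resulting behavior resembles the aging predicted for random Lotka–Volterra systems [8].

In our model each voltage rises at unit rate. When it reaches 1, the neuron fires and is reset to 0. Every neuron has $K\ge2$ fixed inputs. A spike of its $j$th input changes its voltage by a total amount $w_j\neq0$, spread over time according to a probability measure $\kappa$. Put

$$m=\sum_jw_j,\qquad g=\Big(\sum_jw_j^2\Big)^{1/2},\qquad \nu=\frac1{1-m}.$$

Three assumptions are in force throughout.

* **Weights.** We have $m<1$. This includes all balanced and inhibition-dominated networks.
* **Pulses.** Either $\kappa=\delta_0$ and all $w_j<0$ (*instantaneous* pulses, for which we set $L=0$), or $\kappa$ has a $C^1$ density supported in $[L_0,L]$ with $L_0>0$ (*smooth* pulses). Smooth pulses may have either sign.
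* **Initial voltages.** They are independent copies of $U-W$. Here $U$ is uniform on $[0,1)$, and $W\ge0$ is independent of $U$, non-constant, and has a finite fourth moment.

The neurons of [2] have $w_j=-\Delta$ and $\kappa=\delta_0$, so that $g^2=K\Delta^2$. The steady state found there has the transform

$$\mathbb E e^{sV}=\frac{e^s-1}{s}\cdot\frac{s}{s(1+K\Delta)-K(1-e^{-s\Delta})}.$$

The second factor is the Pollaczek–Khinchine transform of the workload $W$ of an M/D/1 queue. We may therefore start the quenched network in the annealed steady state. Some assumption on the initial state is necessary, since neurons that all start at the same voltage remain synchronized for every $g$.

Section II gives the equations of the infinite network and states the theorem. Section III treats weak coupling. Section IV shows that spike counts retain a memory of the initial voltages, and Sec. V shows that strong coupling amplifies this memory until it destroys the firing rate. Section VI is a summary, and the Appendix contains three auxiliary proofs.

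## II. TREE EQUATIONS AND THE TRANSITION

Let $N_v(t)$ count the spikes of neuron $v$ in $[0,t]$, with $N_v=0$ at negative times. Write $vj$ for the $j$th input of $v$. Without resets, the voltage would be

$$X_v(t)=V_v(0)+t+\sum_jw_j(\kappa*N_{vj})(t).\tag{1}$$

No voltage jumps upward, so each reset subtracts exactly 1. Hence

$$N_v(t)=\Big\lfloor\sup_{0\le s\le t}X_v(s)\Big\rfloor_+,\qquad V_v=X_v-N_v.\tag{2}$$

Call a sequence of networks *locally tree-like* if, for every $R$, the inputs traced back $R$ steps form a tree for a fraction of neurons tending to one. This holds in probability when inputs are drawn at random from one large population, or from large excitatory and inhibitory populations. It also holds for random graphs with $K$ inputs and $K$ targets per neuron. As usual for sparse graphs [9], the limit lives on the infinite $K$-ary tree, where the inputs of a vertex are its children.

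**Lemma 1.** *On the tree, Eqs. (1)–(2) almost surely have a unique solution. Each $N_v$ is the same function of the initial voltages in the subtree of $v$, and $N_v(t)$ is bounded by a constant depending on $t$. Fix $t$. In locally tree-like networks, for all but a vanishing fraction of neurons, the law of the count and voltage on $[0,t]$ converges in total variation to that of the root.*

The proof is in the Appendix. From now on $N,X,V$ refer to the root, and a subscript $j$ refers to its $j$th input. Thus $N_1,\dots,N_K$ are independent, each with the law of $N$. All randomness comes from the initial voltages, so the Fano factor

$$F(t)=\operatorname{Var}N(t)/\mathbb EN(t)$$

measures trial-to-trial variability at fixed wiring.

**Theorem.** *Under the three assumptions of Sec. I, the infinite network has the following properties.*

*(a) If $g<1$, then*

$$\sup_t\mathbb E\big(N(t)-\nu t\big)^2<\infty,\qquad\sup_t\mathbb EV(t)^2<\infty .$$

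*In particular, $N(t)/t\to\nu$ almost surely and $F(t)=O(1/t)$.*

*(b) For every $g$,*

$$\liminf_{t\to\infty}\operatorname{Var}N(t)\ge\tfrac12\operatorname{Var}W\sum_{k\ge0}g^{2k}.$$

*Thus the count variance is bounded if and only if $g<1$.*

*(c) If $g>1$, then almost surely $N(t)/t$ has no finite limit. It has no finite limit in probability either. Moreover,*

$$\limsup_{t\to\infty}\frac{\operatorname{Var}N(t)}{[\mathbb EN(t)]^2}>0,\qquad\limsup_{t\to\infty}\frac{F(t)}t>0 .$$

*(d) Suppose that all weights are negative. If $g=1$, then $N(t)/t\to\nu$ in probability. If $g>1$, then:*

* *the laws of $V(t)$ are not tight;*
* *almost surely the neuron fires infinitely often, yet for every $\theta\in(1,g)$ and $A\ge0$ there are arbitrarily large $t$ with $V<-A$ throughout $[t,\theta t]$;*
* *for some $c>0$ and all large $t$, we have $\sup_{s\le t}\operatorname{Var}N(s)\ge c\,t^2/\log^2t$.*

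For comparison, a neuron in the annealed steady state of [2] fires as a renewal process, and Wald's identities give the long-time Fano factor $K\Delta^2$. The quenched transition therefore occurs exactly where the annealed spike train becomes more variable than a Poisson train.

It is easy to see why $g=1$ is special. If $V$ is neglected in (2), then (1) multiplies the count variance by $g^2$ from input to output. This is the linear map of [6]. The difficulty is to justify neglecting $V$ when $g<1$, and to rule out a vanishing Fano factor when $g>1$.

We record three consequences of (1)–(2). First, since $V\le1$ and $X(0)\ge-W$,

$$N(t)-N(s)\le1+\sup_{s\le u\le t}[X(u)-X(s)],\qquad X(t)-1\le N(t)\le W+\sup_{0\le u\le t}X(u).\tag{3}$$

Second, changing $X_v$ by at most $a$ at all times changes $N_v$ by at most $a+1$. A change of finitely many initial voltages therefore changes $N$ and $V$ by a bounded amount, uniformly in time. By Kolmogorov's *zero–one law*, any event unaffected by such bounded changes has probability 0 or 1.

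Third, *every neuron fires infinitely often*. Otherwise, by the zero–one law, all neurons would fire finitely often. Then (1) would give $X(t)\to\infty$, a contradiction.

Below, $\|\cdot\|$ is the $L^2$ norm and $\operatorname{sd}$ is the standard deviation. Constants $C,c>0$ do not depend on time.

## III. WEAK COUPLING

Let $Z=1-V\ge0$ be the distance to threshold, and let $y(t)=N(t)-\nu t$. For $t<0$ set $y(t)=0$ and $Z(t)=Z(0)$. Then $\tilde N(t)=\nu t+y(t)$ is nondecreasing on the whole line, and

$$Z(t)-Z(0)=y(t)-\sum_jw_jy_j(t)+e(t),\qquad e=\sum_jw_j(N_j-\kappa*N_j).\tag{4}$$

If $g<1$, or if all weights are negative, there is a process $\Lambda\ge0$ such that

$$\tilde N(t)-\tilde N(s)\le1+\int_s^t\Lambda(u)\,du\quad(s\le t),\qquad\sup_u\|\Lambda(u)\|<\infty\tag{5}$$

(see Appendix). Since $0\le(N_j-\kappa*N_j)(t)\le\tilde N_j(t)-\tilde N_j(t-L)$, it follows that $\|e(t)\|\le C$. Taking the mean and the standard deviation of (4), and using independence of the inputs, we obtain

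$$(1-m)\,|\mathbb Ey(t)|\le\mathbb EZ(t)+C,\qquad(1-g)\operatorname{sd}y(t)\le\operatorname{sd}Z(t)+C.\tag{6}$$

Part (a) thus reduces to a bound on $\|Z(t)\|$. We first exclude large excursions shared by a positive fraction of neurons, and then large excursions of rare neurons.

### Collective excursions

We use a fluid limit and a linear Lyapunov function, as in queueing theory [10].

**Lemma 2.** *Suppose that $g<1$, or that $g=1$ and all weights are negative. Let $t_k\ge0$ and $M_k\to\infty$ satisfy $\|Z(s)\|\le M_k$ for all $s\le t_k$. Then, for every $h>0$,*

$$M_k^{-1}\sup_{t_k-hM_k\le s\le t_k}|y(s)-y(t_k)|\to0\quad\text{in probability}.$$

*Proof.* For $\tau\le0$ consider the rescaled processes

$$\frac{\tilde N(t_k+M_k\tau)-\tilde N(t_k)}{M_k},\qquad\frac{Z(t_k+M_k\tau)}{M_k},$$

together with the rescaled counts of the inputs.

By (5) and Cauchy–Schwarz, the rescaled counts are tight and their limits are continuous. The rescaled $e$ therefore vanishes locally uniformly in probability, and (4) makes the rescaled $Z$ tight too. Take any subsequential limit $(\hat N,\hat N_1,\dots,\hat N_K,\hat Z)$. By Skorokhod's representation, we may assume almost sure locally uniform convergence, and also $Z(0)/M_k\to0$.

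The $\hat N_j$ are independent and have the law of $\hat N$. Also $\hat Z\ge0$ and $\|\hat Z(\tau)\|\le1$. For every partition $(\tau_i)$ of $[-h,0]$, Eq. (5) and Fatou's lemma give

$$\mathbb E\sum_i\frac{[\hat N(\tau_{i+1})-\hat N(\tau_i)]^2}{\tau_{i+1}-\tau_i}\le Ch .$$

Refining the partition shows that $\hat N$ is absolutely continuous, with $\mathbb E\int_{-h}^0(\hat N')^2\le Ch$. Put $\delta=\hat N'-\nu$ and $p=-\hat Z'$. For almost every $\tau$, Eq. (4) becomes

$$\delta+p=\sum_jw_j\delta_j .\tag{7}$$

A neuron fires only at threshold, so $\hat N$ is constant on intervals where $\hat Z>0$. (Negative original times do not contribute to these intervals, because $Z(0)/M_k\to0$.) On the set where $\hat Z=0$, we have $p=0$ almost everywhere. Hence $(\nu+\delta)p=0$, and (7) gives $\nu p=\delta^2-\delta\sum_jw_j\delta_j$.

The sum $\sum_jw_j\delta_j$ has mean $m\,\mathbb E\delta$ and variance $g^2\operatorname{Var}\delta$. Cauchy–Schwarz now yields

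$$\nu\,\mathbb Ep\ge(1-m)(\mathbb E\delta)^2+(1-g)\operatorname{Var}\delta .\tag{8}$$

In particular, $f(\tau)=\mathbb E\hat Z(\tau)$ is nonincreasing.

Suppose $g<1$. Since $\delta=-\nu$ where $\hat Z>0$, and $\|\hat Z\|\le1$,

$$-f'\ge c\,\mathbb E\delta^2\ge c\nu^2\,\mathbb P(\hat Z>0)\ge c\nu^2f^2 .$$

If $f$ were positive somewhere, it would be unbounded as $\tau\to-\infty$. But $f\le1$, so $f\equiv0$. Then $p=0$, and (8) gives $\delta=0$.

Suppose instead that $g=1$ and all weights are negative. We show that every solution of (7)–(8) at a fixed $\tau$ has $\mathbb E\delta^2$ small when $\mathbb Ep$ is small. Here $0\le\hat N'\le1$ by (3), so $\delta$ and $p$ are uniformly bounded. The possible joint laws of $(\delta,\delta_1,\dots,\delta_K,p)$ therefore lie in a compact set, on which (7), the relation $(\nu+\delta)p=0$, and the independence and equality of laws all persist.

On this set, $\mathbb Ep=0$ forces $\mathbb E\delta=0$ by (8), and $\mathbb E\delta p=-\nu\,\mathbb Ep=0$. Squaring (7) then gives $p=0$, so $\delta=\sum_jw_j\delta_j$. The smallest interval carrying the right side is $\sum_j|w_j|>1$ times as long as the one carrying $\delta$. Hence $\delta=0$.

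By compactness, for every $\eta>0$ the mean $\mathbb Ep$ is bounded below by a positive constant whenever $\mathbb E\delta^2\ge\eta$. Since $\mathbb E\delta^2\ge\nu^2f^2$, we conclude as before that $f\equiv0$ and $\delta=0$.

In both cases every limit satisfies $\hat N(\tau)=\nu\tau$, which proves the lemma. ∎

For negative weights, $\|Z(s)\|\le C(1+s)$. Applying Lemma 2 with arbitrary $t_k\to\infty$ and $M_k=C(1+t_k)$ proves the statement about $g=1$ in part (d).

### Rare excursions

Let $g<1$ and suppose that $\|Z(t)\|$ is unbounded. We can then choose $t_k$ such that

$$M_k:=\sup_{s\le t_k}\|Z(s)\|\to\infty,\qquad\|Z(t_k)\|\ge M_k/2 .\tag{9}$$

Write $t=t_k$ and $M=M_k$. By (6), $\|y(s)\|\le CM$ for all $s\le t$. We measure excursions by an envelope of the kind used in network calculus [11]:

$$B_\alpha[\phi]=\sup_{s\le s'\le t}\big\{|\phi(s')-\phi(s)|-\alpha(t-s)\big\}\ge0 .$$

For $0<\alpha\le\nu$, Chebyshev's inequality gives (see Appendix)

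$$\mathbb P\big(B_\alpha[y]>aM\big)\le C_\alpha/a^2\qquad(a>0).\tag{10}$$

Furthermore,

$$B_\alpha[y]/M\to0\quad\text{in probability}.\tag{11}$$

Indeed, pairs with $s\ge t-hM$ contribute $o(M)$ by Lemma 2. The remaining pairs contribute at most $B_{\alpha/2}[y]-\alpha hM/2$. By (10) this is positive with probability $O(h^{-2})$, and $h$ is arbitrary.

We next compare the output of a neuron with its input. Write $X(s)=V(0)+\nu s+x(s)$, with $x=0$ at negative times. For $0\le s\le s'\le t$, Eq. (3) gives

$$y(s')-y(s)\le1+\sup_{s\le u\le s'}[x(u)-x(s)],$$

$$y(s')-y(s)\ge-1-W+\inf_{0\le u\le s}[x(s')-x(u)+\nu(s-u)],$$

$$Z(t)\le1+W+\sup_{0\le u\le t}[x(u)-x(t)-\nu(t-u)].$$

Consequently,

$$B_\nu[y]\le1+W+B_\nu[x],\qquad Z(t)\le1+W+B_\nu[x].\tag{12}$$

The function $x$ differs from $\sum_jw_j\,\kappa*y_j$ by at most $|m|\nu L$, and $B_\alpha[\kappa*y_j]\le B_\alpha[y_j]+\alpha L$. Set

$$\alpha=\frac{(1-g)\nu}{1+\sum_j|w_j|},\qquad b_j=B_\nu[y_j],\qquad\tilde b_j=B_\alpha[y_j].$$

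Since $|w_i|\le g$, we have $|w_i|\nu+\alpha\sum_{j\ne i}|w_j|\le\nu$. Therefore, for every $i$,

$$B_\nu[x]\le C+|w_i|\,b_i+\sum_{j\ne i}|w_j|\,\tilde b_j .$$

Choose $i$ to maximize $\tilde b_i$, and let $\tilde b_{(2)}$ be the second largest of the $\tilde b_j$. Using $|w_i|b_i\le(\sum_jw_j^2b_j^2)^{1/2}$, we get

$$\|B_\nu[x]\|\le C+g\,\|B_\nu[y]\|+C\,\|\tilde b_{(2)}\|.\tag{13}$$

All these norms are finite by Lemma 1. A single large input is thus damped by the factor $g$.

Two large inputs are too unlikely to matter. By independence,

$$\frac{\|\tilde b_{(2)}\|^2}{M^2}\le K^2\int_0^\infty2a\,\mathbb P(\tilde b_1>aM)^2\,da\longrightarrow0 .$$

The integrand tends to zero by (11), and (10) bounds it by the integrable function $2a\min(1,Ca^{-4})$.

Combining (12) and (13) gives $(1-g)\|B_\nu[x]\|=o(M)$, and hence $\|Z(t)\|=o(M)$. This contradicts (9). So $\|Z(t)\|$ is bounded, and by (6) so is $\|y(t)\|$. Almost sure convergence of $N(t)/t$ follows from Chebyshev's inequality and Borel–Cantelli at integer times, together with monotonicity. This proves part (a).

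## IV. MEMORY OF THE INITIAL VOLTAGES

Let $|v|$ be the depth of vertex $v$, and let $w_v$ be the product of the weights along its path to the root. Then $\sum_{|v|=k}w_v^2=g^{2k}$.

If the dynamics were linear, shifting $V_v(0)$ by $a$ would shift the count of the root by $w_va$. The rounding in (2) obstructs this, but it can be absorbed into the uniform variables $U_v$. A related reduction of non-leaky dynamics modulo a lattice appears in [12].

**Lemma 3.** *For every $k\ge1$ there are two solutions on one probability space, each with the original law, and an integer random variable $O$ such that $N'(t)=N(t)+O$ for all large $t$, almost surely. With $S_k=\sum_{\ell<k}g^{2\ell}$,*

$$\mathbb EO^2\ge2S_k\operatorname{Var}W,\qquad\mathbb EO^4\le CS_k^2,$$

*where $C$ does not depend on $k$.*

*Proof.* At depths $\ge k$, keep the initial voltages and set $O_v=0$. At depths $<k$, replace each $W_v$ by an independent copy $W'_v$. Treat these vertices in a fixed order, children before parents, and define

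$$c_v=W_v-W'_v+\sum_jw_jO_{vj},\qquad U'_v=(U_v-c_v)\bmod1,\qquad O_v=c_v+U'_v-U_v .$$

Each $O_v$ is an integer.

Condition on all the $W$ and $W'$, on the data at depths $\ge k$, and on the $U$'s treated earlier. Then $c_v$ is fixed and $U_v$ is uniform, so $U'_v$ is uniform as well. The primed initial voltages therefore have the original joint law. Moreover, given the $W$ and $W'$, the variables $U'_v-U_v$ are martingale differences bounded by 1.

Suppose that $N'_{vj}=N_{vj}+O_{vj}$ at large times for every $j$. By (1), $X'_v=X_v+O_v$ at large times. Since $v$ fires infinitely often, $X_v$ is unbounded above, so early times eventually play no role in (2). Thus $N'_v=N_v+O_v$ at large times. By induction this holds at the root, with

$$O=\sum_{|v|<k}w_v(W_v-W'_v)+\sum_{|v|<k}w_v(U'_v-U_v).$$

The two sums are orthogonal, and the first has variance $2S_k\operatorname{Var}W$. Each has fourth moment at most $CS_k^2$, the first by independence and the second by Azuma's inequality. ∎

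Fatou's lemma gives $\mathbb EO^2\le\liminf_t\mathbb E(N'(t)-N(t))^2\le4\liminf_t\operatorname{Var}N(t)$. Letting $k\to\infty$ proves part (b).

## V. STRONG COUPLING

Now let $g>1$. Each level of the tree amplifies the memory of the initial state by a factor $g$, as in the Kesten–Stigum mechanism [13]. To pass this memory on, a neuron need only come near threshold once.

Suppose that neurons typically did so in every interval $[t,\theta t]$, with $\theta<g$. Then fluctuations of size $g^k$ would arrive by time $\theta^k$, and would exceed the count itself. The obstacle to making this rigorous is that a few neurons will miss their intervals. We therefore use a statement whose probability is restored after each block of levels.

Say that $G(T,d)$ holds if there is a coupling $(N,N')$ of the law of $N$ with itself such that

$$\mathbb P\big(N'(t)-N(t)\ge d\ \text{ for all }t\ge T\big)\ge q .$$

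The constant $q\in(0,1/4]$ is chosen as follows. By Lemma 3 and the Paley–Zygmund inequality, there are $c,q>0$ with $\mathbb P(|O|\ge c\sqrt{S_k})\ge4q$ for all $k$. One sign of $O$ carries at least half of this probability, and we may exchange $N$ and $N'$. Also, $N'-N=O$ on $[T,\infty)$ with probability at least $1-q$ when $T$ is large. Since $S_k\to\infty$,

$$\text{for every }d,\quad G(T,d)\text{ holds for all large }T.\tag{14}$$

Let $\mathcal S(s,t;A)$ be the event that $V<-A$ throughout $[s,t]$. Since $V=0$ at a spike, this event implies silence on $[s,t]$ for every $A\ge0$.

**Lemma 4.** *Let $1<\gamma<g$. There are $n\ge1$, $\varepsilon>0$ and $C_0$ with the following property. Let $A\ge0$ and $d\ge C_0(A+1)$, and let $T_0,\dots,T_n\ge0$ satisfy*

$$T_{i+1}>T_i+L,\qquad\mathbb P\big(\mathcal S(T_i+L,T_{i+1};A)\big)\le\varepsilon\qquad(0\le i<n).$$

*Then $G(T_0,d)$ implies $G(T_n,\gamma^nd)$.*

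*Proof.* We extract a fair coin from each input at depth $n$, in the spirit of Bernoulli decompositions [14].

The weights $w_v$ at depth $n$ take at most $(n+1)^K$ values. Hence some set $\mathcal C$ of $J$ such vertices has a common weight $a$ with

$$Ja^2\ge g^{2n}(n+1)^{-K}.$$

Because $K\ge2$, we have $\max_j|w_j|<g$. Since $|a|\le\max_j|w_j|^n$, it follows that $J\to\infty$ as $n\to\infty$.

*The coupling.* For each $v\in\mathcal C$, take an independent copy $(P_v^-,P_v^+)$ of the coupling in $G(T_0,d)$. Let $\mathcal C'$ consist of those $v$ with $P_v^+-P_v^-\ge d$ on $[T_0,\infty)$. Independently, draw fair signs $\sigma_v$, and put $f=-\sum_{v\in\mathcal C'}\sigma_v$.

If $f>0$, obtain $\sigma'$ from $\sigma$ by reversing $f$ uniformly chosen minus signs in $\mathcal C'$. If $f\le0$, reverse $|f|$ uniformly chosen plus signs in $\mathcal C'$. This negates the sum over $\mathcal C'$ and preserves exchangeability. So, given the pairs, $\sigma'$ is again a family of independent fair signs.

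Now run two systems on the first $n$ levels of the tree. A vertex $v\in\mathcal C$ has the count $P_v^{\sigma_v}$ in the first system and $P_v^{\sigma'_v}$ in the second. The other vertices at depth $n$ have independent copies of $N$, shared by the two systems. The initial voltages at depths $<n$ are also shared. In each system the counts at depth $n$ are independent copies of $N$, so both systems have the original law.

*The good event.* For large $n$, the law of large numbers and the central limit theorem show that, with probability at least $1/3$,

$$f\ge\tfrac14\sqrt{|\mathcal C'|}\ge\sqrt{qJ/32}.\tag{15}$$

Fix such an $n$, large enough that also $|a|\sqrt{qJ/32}\ge\gamma^n+1$. Set $\varepsilon=K^{-n}/24$.

There are fewer than $K^n$ vertices at depths $<n$. So, with probability at least $11/12$, every vertex at depth $n-i-1$ has voltage $\ge-A$ at some time in $[T_i+L,T_{i+1}]$, for every $i<n$ and in both systems. This event and (15) occur together with probability at least $1/4\ge q$. We work on their intersection.

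*Propagation.* For a vertex $u$ at depth $n-i-1$ and any $t\ge T_{i+1}$, both systems satisfy

$$-1\le N_u(t)-\sup_{T_i+L\le s\le t}X_u(s)\le A.\tag{16}$$

The lower bound follows from (2). For the upper bound, take $s_0\in[T_i+L,T_{i+1}]$ with $V_u(s_0)\ge-A$. Then $N_u(s_0)\le X_u(s_0)+A$, and $N_u(t)\le\max\{N_u(s_0),\sup_{[s_0,t]}X_u\}$.

At depth $n$, put $D_v=d$ for the $f$ reversed vertices and $D_v=0$ for all others. At smaller depths put $D_u=\sum_j|w_j|D_{uj}-(A+1)$. We claim that

$$\operatorname{sgn}(aw_u)\,[N'_u(t)-N_u(t)]\ge D_u\qquad\text{for all }t\ge T_{n-|u|}.$$

This holds at depth $n$ by construction. If it holds for the children of $u$ from time $T_i$ on, then (1) gives $\operatorname{sgn}(aw_u)(X'_u-X_u)\ge\sum_j|w_j|D_{uj}$ from time $T_i+L$ on. Equation (16) then gives the claim for $u$.

At the root, with $C_0=\sum_{|u|<n}|w_u|$, the gap is

$$|a|fd-C_0(A+1)\ge\gamma^nd .$$

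Exchanging the two systems if $a<0$ completes the proof. ∎

### Silent periods

Fix $1<\theta<\gamma<g$, and take $n,\varepsilon,C_0$ from Lemma 4. For every $A\ge0$,

$$\{N(t)/t\}_{t\ge1}\text{ tight}\quad\Longrightarrow\quad\limsup_{t\to\infty}\mathbb P\big(\mathcal S(t,\theta t;A)\big)\ge\varepsilon .\tag{17}$$

To prove this, suppose that the right side fails. Put $d=C_0(A+1)$, take $T_0$ large, and let $T_{i+1}=\theta(T_i+L)$. By (14) and repeated use of Lemma 4, $G(T_{nk},\gamma^{nk}d)$ holds for all $k$. Hence $\mathbb P(N(T_{nk})\ge\gamma^{nk}d)\ge q$. Since $T_{nk}\le C\theta^{nk}$, the family $N(t)/t$ is not tight.

When all weights are negative, $N(t)\le1+t$, so (17) applies. The constant $\varepsilon$ does not depend on $A$, and therefore the laws of $V(t)$ are not tight.

By the reverse Fatou lemma, with probability at least $\varepsilon$ the event $\mathcal S(t,\theta t;A)$ occurs for arbitrarily large $t$. Letting $A\to\infty$ gives

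$$\mathbb P\Big(\liminf_{t\to\infty}\ \sup_{t\le s\le\theta t}V(s)=-\infty\Big)\ge\varepsilon .$$

By the zero–one law this probability is 1. Taking a sequence $\theta\uparrow g$ proves the second assertion about $g>1$ in part (d).

### Absence of a firing rate

We return to weights of either sign. Suppose that $N(t)/t$ has a finite limit in probability. By the zero–one law, the limit is a constant $r$. From $N\ge X-1$ we get $r\ge1+mr$, so $r\ge\nu>0$. The probability of silence on $[t,\theta t]$ then tends to zero, contradicting (17).

The event that $N(t)/t$ has a finite limit has probability 0 or 1, and we have just excluded 1.

It remains to treat the variance in part (c). Let $\mu(t)=\mathbb EN(t)$. This function is continuous, because $V(0)$ has a density and is independent of the inputs. From $N\ge X-1$,

$$\mu(t)\ge t+m\,(\kappa*\mu)(t)-C.$$

Recall that $\mu(t-L)\le(\kappa*\mu)(t)\le\mu(t)$. For $m\le0$ we obtain $\mu(t)\ge\nu t-C$, and for $m>0$ we obtain $\liminf\mu(t)/t\ge\nu$.

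Suppose now that $\operatorname{sd}N(t)=o(\mu(t))$. Then also $\sup_{s\le t}\operatorname{sd}N(s)=o(\mu(t))$. Divide $[0,t]$ into $J$ intervals on which $\mu$ increases equally. Monotonicity gives

$$\mathbb E\sup_{s\le t}|N(s)-\mu(s)|\le\mu(t)/J+(J+1)\sup_{s\le t}\operatorname{sd}N(s).$$

Since $J$ is arbitrary, the left side is $o(\mu(t))$. Equations (1)–(2) then give

$$\mu(t)\le\sup_{0\le s\le t}\big[s+m(\kappa*\mu)(s)\big]+o(\mu(t)).$$

For $m>0$ the supremum is at most $t+m\mu(t)$. For $m\le0$ it is at most $\nu t+C$, by the lower bound on $\mu$. In either case $\mu(t)/t\to\nu$. Hence $N(t)/t\to\nu$ in probability, which is impossible.

Thus $\limsup\operatorname{Var}N(t)/\mu(t)^2>0$. Since $\liminf\mu(t)/t>0$, we also have $\limsup F(t)/t>0$. This proves part (c).

### Fluctuations on every time horizon

Finally, let all weights be negative and $g>1$. Fix a large $t$ and put $M=1+\sup_{s\le t}\operatorname{sd}N(s)$. By (4), $\operatorname{sd}Z(s)\le CM$ on $[0,t]$.

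We first bound $\zeta(s)=\mathbb EZ(s)$. This function changes by at most $C$ over any interval of length $L+1$. For $s\ge L$, a spike in $(s-L,s+1]$ requires $Z(s-L)\le L+1$, and there are at most $L+2$ such spikes. Hence

$$\zeta(s+1)-\zeta(s)\le-1+(1+|m|)[\mu(s+1)-\mu(s-L)]\le-1+C\,\mathbb P\big(Z(s-L)\le L+1\big).$$

By Chebyshev's inequality, the right side is negative once $\zeta(s)$ exceeds a sufficiently large multiple of $M$. So $\zeta\le CM$ on $[0,t]$, and the first inequality in (6) gives $\|y(s)\|\le CM$ there.

A subinterval of $[0,t]$ of length $hM$ is therefore silent with probability at most $C/h^2$. Fix $h$ so that this is at most $\varepsilon$. By (14), choose $T_0$, independent of $t$, such that $G(T_0,C_0)$ holds. Put $T_{i+1}=T_i+L+hM$, and let $k$ be the largest integer with $T_{nk}\le t$.

Lemma 4 with $A=0$ gives $G(t,\gamma^{nk}C_0)$, and hence

$$q\,\gamma^{2nk}C_0^2\le4\operatorname{Var}N(t)\le4M^2 .$$

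Thus $k\le C\log(2M)$, and $t<T_{n(k+1)}\le CM\log(2M)$. It follows that $M\ge ct/\log t$, which completes the proof of the theorem. ∎

## VI. SUMMARY

For infinite sparse networks of perfect integrate-and-fire neurons with fixed in-degree, under the assumptions of Sec. I, we have proved the transition at $\sum_jw_j^2=1$ predicted in [6]. Its location does not depend on the pulse shape or on the mean coupling $m<1$. Below it, spike counts stay within a bounded mean-square distance of $\nu t$. Above it, no finite firing rate exists. For inhibitory neurons with $K\Delta^2>1$, a quenched network started in the annealed steady state never settles into any steady state.

Several questions remain open. We have not shown that the upper limits in part (c) can be replaced by lower limits. Parts (b), (c) and the strong-coupling statements in (d) use a non-constant $W$, so they say nothing about initial voltages exactly uniform on $[0,1]$. The proofs do not cover a leak, instantaneous excitatory pulses, or the variable in-degrees that arise when each neuron picks its targets independently. Finally, we have taken the network size to infinity first. It would be interesting to know how long aging lasts in a large finite network, and what follows it.

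## APPENDIX: BASIC ESTIMATES

**Proof of Lemma 1.** For smooth pulses, the count of a neuron on $[0,t]$ is determined by its initial voltage and by its inputs on $[0,t-L_0]$. Induction over intervals of length $L_0$ gives existence, uniqueness and a deterministic bound on $N_v(t)$. It also shows that the trajectory on $[0,t]$ depends on only finitely many levels, which gives the convergence.

For instantaneous pulses, $N_v(t)\le1+t$. Every spike time of $v$ has the form

$$a_0-V_v(0)+\sum_j|w_j|a_j,$$

with integers $a_0\ge1$ and $a_j\ge0$. Only a bounded number $C_t$ of these integer vectors can give a time in $[0,t]$. Each candidate time has a density bounded by 1, and the candidates of distinct neurons are independent. In particular, distinct neurons almost surely never fire simultaneously.

Since $X_v$ has only downward jumps, $N_v(s)$ is determined by $V_v(0)$ and the inputs strictly before $s$. Consider two solutions that share a tree of depth $R$ and its initial voltages. The first discrepancy at a vertex of depth less than $R$ must be preceded by a discrepancy at one of its inputs.

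If the roots differ by time $t$, some path of $R$ vertices therefore carries strictly decreasing candidate times in $[0,t]$. As in the standard argument for random sequential adsorption, this has probability at most

$$(KC_t\,t)^R/R!\,.$$

The bound is summable in $R$. Hence the solutions on truncated trees stabilize almost surely, and their limit is the unique solution. Applying the same bound to a neuron and its inputs gives the convergence of finite networks. ∎

**Proof of Eq. (5).** Set $\Lambda=\nu$ at negative times. If all weights are negative, (3) allows $\Lambda=1$ at positive times.

Otherwise the pulses are smooth and $g<1$. Identify $\kappa$ with its density and put $\rho=(\kappa*N)'\ge0$. By (3) we may take, at positive times,

$$\Lambda=(X')_+=\Big(1+\sum_jw_j\rho_j\Big)_+ .$$

The sum equals $m\,\mathbb E\rho$ plus a centered variable of variance $g^2\operatorname{Var}\rho$. With $\beta=\max(m,g)<1$, it follows that

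$$\|\Lambda(t)\|\le1+\big[m_+^2(\mathbb E\rho(t))^2+g^2\operatorname{Var}\rho(t)\big]^{1/2}\le1+\beta\|\rho(t)\|.$$

Let $R(t)=(\sup_{0\le s\le t}X(s))_+-X(0)_+$, with $R=0$ at negative times. Then $0\le R'\le\Lambda$ and $|N-R|\le1$. Therefore

$$\rho=\kappa*R'+\kappa'*(N-R)\le\kappa*R'+\int|\kappa'| .$$

The quantity $Q_T=\sup_{t\le T}\|\rho(t)\|$ is finite by Lemma 1. The last two displays give $Q_T\le1+\beta Q_T+\int|\kappa'|$. So $Q_T$ is bounded uniformly in $T$, and $\sup_t\|\Lambda(t)\|<\infty$. ∎

**Proof of Eq. (10).** Put $\eta=aM/(5\nu)$ and $s_\ell=t-\ell\eta$. Since $\tilde N$ is nondecreasing, for $s\in[s_{\ell+1},s_\ell]$ we have

$$|y(s)|\le\max\{|y(s_\ell)|,|y(s_{\ell+1})|\}+\nu\eta .$$

Suppose that $|y(s_\ell)|\le(aM+\alpha\ell\eta)/4$ for all $\ell\ge0$. For $s\in[s_{\ell+1},s_\ell]$ and $s\le s'\le t$, using $\alpha\le\nu$, we get

$$|y(s')-y(s)|\le\tfrac12aM+\tfrac12\alpha(\ell+1)\eta+2\nu\eta\le aM+\alpha(t-s).$$

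Thus $B_\alpha[y]\le aM$. By Chebyshev's inequality, the supposition fails with probability at most

$$\sum_{\ell\ge0}\frac{CM^2}{(aM+\alpha\ell\eta)^2}=\frac{C_\alpha}{a^2}.\qquad∎$$
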